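\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Jump Noise Can Make the Maximum Principle Sufficient\\
for Drift-Controlled Evolution Equations\\
If and Only If the Gelfand Triple Is Compact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
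We consider drift control of a stochastic evolution equation in a Gelfand
triple $V\subset H\subset V^*$, with additive L\'evy noise and an equality
constraint in expectation. The coefficients are deterministic, the state costs
have bounded Lipschitz gradients, and the control cost is strongly convex. No
convexity in the state is assumed. Suppose that $V\subset H$ is compact. Then,
for given bounds on the data and the multiplier, some compound Poisson noise on
finitely many modes makes every feasible control that satisfies the normal
maximum principle the unique optimal control. If the embedding is not compact,
no square integrable $H$-valued L\'evy noise, with or without a Gaussian part,
has this property once the bounds exceed a fixed constant. For each such noise
we construct a non-optimal normal extremal on a suitable filtered space.
\end{abstract}

\section{Introduction}

Consider the controlled stochastic evolution equation (SEE) with jumps
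\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)&=[A(t)X(t)+b(t,X(t))+D(t)u(t)]\,dt+[B(t)X(t)+g(t)]\,dW(t)+dZ(t),\\
X(0)&=x,\qquad t\in[0,T],
\end{aligned}\right.
\end{equation}
the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\big(l(t,X(t))+l_0(u(t))\big)dt+\Phi(X(T))\Big],
\end{equation}
and the constraint
\begin{equation}\label{constraint}
\E[\phi(X(T))]=0 .
\end{equation}
The equation is posed in a Gelfand triple $V\subset H\subset V^*$. The operators
$A(t):V\to V^*$ and $B(t):V\to H$ satisfy a coercivity condition, $W$ is a real
Brownian motion, and $Z$ is an $H$-valued L\'evy process.

Meng, Shi and Tang \cite{MST} proved a necessary maximum principle for a class
of problems of this type. We study its converse. Without the constraint,
sufficient maximum principles for SEEs with jumps were given by \O ksendal,
Proske and Zhang \cite{OPZ} and by Tang and Meng \cite{TM}, for convex
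Hamiltonians and terminal costs. This hypothesis is badly suited to
\eqref{constraint}. The multiplier $\mu$ can have either sign, and $\mu\phi$ is
convex for both signs only when $\phi$ is affine.

One may hope that noise replaces convexity. In finite dimensions, nondegenerate
Brownian noise makes forward-backward systems uniquely solvable \cite{MPY,De02}.
In Hilbert space, regularity and uniqueness results use the smoothing effect of
a noise in infinitely many modes \cite{CD,De19}, controls that act through the
noise \cite{FT}, or convexity-type assumptions \cite{FSW}. For jumps, Bondi,
Gozzi, Priola and Zabczyk \cite{BGPZ} solve the Bellman equation for cylindrical
stable noise of index in $(1,2)$ and self-adjoint $A$, and leave the
verification theorem for later work. For finite-dimensional diffusions, Pfeiffer
\cite{Pf} proves a global multiplier rule under inequality constraints.
Pfeiffer, Tan and Zhou \cite{PTZ} treat equality constraints in the weak
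formulation.

Our aim is to determine the triples in which noise can replace convexity. The
data satisfy Assumption \ref{ass}: they are deterministic, $l_0$ is strongly
convex, and the derivatives of $b,l,\Phi,\phi$ are bounded and Lipschitz.
\begin{enumerate}
\item If $V\subset H$ is compact, then for given bounds on the data and on $\mu$
there is a compound Poisson process $Z$ for which the normal maximum principle
implies global optimality (Theorem \ref{thm:suff}). It acts on finitely many
modes, with arbitrarily small variance in each. The control may act on all
modes, $A(t)$ need not be symmetric, and $B(t)$ may be unbounded.
\item If the L\'evy measure satisfies Definition \ref{def:diffuse} for every
$m$, and $0$ is interior to the convex hull of the attainable constraint values,
then there is exactly one optimal control. It is a Lipschitz feedback, and the
maximum principle characterizes it (Theorem \ref{thm:exist}).
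\item If $V\subset H$ is not compact, then for \emph{every} square integrable
$H$-valued L\'evy process $Z$ the maximum principle fails to be sufficient. The
data of the counterexample obey a bound independent of $Z$, and its filtration
may be larger than that of $(W,Z)$ (Theorem \ref{thm:counter}).
\end{enumerate}
Thus compactness, which plays no role in the necessary condition, decides the
converse (Theorem \ref{thm:main}). The third result includes noises with a
nondegenerate Brownian part in every direction. We do not treat random
coefficients or control of the noise.

The first two results rest on a preserved modulus of continuity. This method is
due to Kiselev, Nazarov and Volberg \cite{KNV}. Taking the slope of the modulus
proportional to the jump rate comes from Dabkowski, Kiselev, Silvestre and Vicol
\cite{DKSV}. We combine it with reflection coupling \cite{LR} and with the
principle that dissipation controls the unforced modes \cite{EMS}.

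The counterexample uses infinitely many coordinates, each of which must choose
between moving left and moving right. Coordinate $k$ can delay its choice, at a
cost, as long as both choices remain consistent with the maximum principle. Both
do remain consistent, because one is favoured if coordinate $k+1$ delays and the
other if it does not. The regress is reminiscent of the electronic mail game
\cite{Ru}.

Section 2 contains the assumptions. Section 3 treats the problem without the
constraint, and Section 4 proves the sufficient maximum principle. Section 5
constructs the counterexample. Standard facts on SEEs and backward SEEs (BSEEs)
are collected in the Appendix.

\section{Problem formulation}

Let $V\subset H$ be separable real Hilbert spaces, densely embedded, with norms
$\|\cdot\|\ge|\cdot|$. We write $(\cdot,\cdot)$ for the inner product of $H$ and
$\la\cdot,\cdot\ra$ for the duality between $V^*$ and $V$. The process $Z$ is a
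centred square integrable $H$-valued L\'evy process with L\'evy measure $\nu$,
independent of $W$. It may have a Gaussian part.

A \emph{stochastic basis} is a filtered probability space satisfying the usual
conditions, on which $(W,Z)$ is adapted and its increments after $t$ are
independent of $\F_t$. The augmented natural filtration is one example.
\emph{Admissible controls} are square integrable predictable processes with
values in a nonempty closed convex subset $U_{ad}$ of a separable Hilbert space
$U$.

\begin{assumption}[data with bound $L\ge1$]\label{ass}
The data are deterministic and measurable, and $T\le L$.
\begin{enumerate}
\item[(i)] $A(t)\in\mathscr L(V,V^*)$, $B(t)\in\mathscr L(V,H)$,
$D(t)\in\mathscr L(U,H)$ and $g(t)\in H$ have norm at most $L$, and
\[
2\la A(t)x,x\ra+|B(t)x|^2\le-L^{-1}\|x\|^2+L|x|^2 .
\]
\item[(ii)] $b(t,\cdot):H\to H$ is G\^ateaux differentiable, $|b(t,0)|\le L$, and
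\[
|b_x(t,x)h|\le L|h|,\qquad |(b_x(t,x)-b_x(t,y))h|\le L|x-y|\,\|h\| .
\]
\item[(iii)] $\phi$ takes values in $\R^n$, and $|l(t,0)|\le L$. The functions
$l(t,\cdot)$, $\Phi$ and $\mu\cdot\phi$, for $|\mu|\le1$, have gradients that
are bounded by $L$ and $L$-Lipschitz.
\item[(iv)] $l_0\in C^1(U)$, $|l_0'(u)|\le L(1+|u|)$, and $l_0(u)-|u|^2/(2L)$ is
convex.
\end{enumerate}
\end{assumption}

For $H=L^2(0,1)$ and $V=H^1_0(0,1)$, condition (ii) admits superposition
operators given by functions with bounded first and second derivatives.

\begin{problem}\label{prob}
Minimize \eqref{cost} among the admissible controls whose state \eqref{state}
satisfies \eqref{constraint}. Such controls are called feasible.
\end{problem}

For a multiplier $\mu\in\R^n$ the adjoint equation is
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
dp&=-[A^*p+B^*q+b_x(t,X)^*p+l_x(t,X)]\,dt+q\,dW+dM,\\
p(T)&=(\Phi+\mu\cdot\phi)_x(X(T)).
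\end{aligned}\right.
\end{equation}
Here $M$ is a martingale orthogonal to $W$, which contains the jump integral.
Let $\hat u(t,p)$ be the minimizer of $l_0(u)+(D(t)u,p)$ over $U_{ad}$. By (iv),
it is $L^2$-Lipschitz in $p$.

\begin{definition}
An admissible control is a \emph{normal extremal} with multiplier $\mu$ if
$u(t)=\hat u(t,p(t))$ a.e.\ a.s. Equivalently,
$(l_0'(u(t))+D(t)^*p(t),u'-u(t))_U\ge0$ for all $u'\in U_{ad}$.
\end{definition}

This is the condition of \cite{MST} with cost multiplier equal to $1$.

We now state the condition on the jumps. For a subspace $F\subset H$ of finite
positive dimension, let $P_F$ be the orthogonal projection and put
\[
\varepsilon_F=\sup\{|x-P_Fx|:\|x\|\le1\}.
\]
A probability measure on $H$ is \emph{spread at scale $\rho$ along $F$} if it
equals $\gamma'*\gamma''$, where $\gamma''$ is arbitrary and $\gamma'$ has a
radially nonincreasing density on $F$ whose one-dimensional marginal densities
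are at most $1/(2\rho)$. The Gaussian law $\mathcal N(0,\rho^2P_F)$ is an
example.

\begin{definition}\label{def:diffuse}
The measure $\nu$ is \emph{$m$-diffuse} if there are a subspace $F$, numbers
$0<\rho_0\le\rho_1\le1$, a finite measure $\pi$ on $[\rho_0,\rho_1]$, and a
kernel $\gamma_\rho$ spread at scale $\rho$ along $F$, such that
\begin{equation}\label{diffuse}
\nu_0:=\int\gamma_\rho\,\pi(d\rho)\le\nu,\qquad
\int\rho\,\pi(d\rho)\ge m,\qquad
m\,\varepsilon_F^2\,\rho_1\le\rho_0^2 .
\end{equation}
\end{definition}

\begin{example}\label{ex:compact}
Let $V\subset H$ be compact. For any $m>0$ and $\rho\in(0,1]$ there is an $F$
with $m\varepsilon_F^2\le\rho$. The finite measure
$\nu=(m/\rho)\,\mathcal N(0,\rho^2P_F)$ is then $m$-diffuse. The variance of
$Z(1)$ in any unit direction is at most $m\rho$, and $\rho$ may be arbitrarily
small.
\end{example}

\begin{example}\label{ex:heat}
Let $H=L^2(0,1)$, $V=H_0^1(0,1)$, and $Z(t)=\sum_kk^{-s}W_k(S(t))e_k$. Here
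$(e_k)$ is the sine basis, the $W_k$ are independent Brownian motions, and $S$
is an independent subordinator with L\'evy measure
$\tau^{-1-\alpha/2}1_{(0,1]}(\tau)d\tau$. Assume $4/3<\alpha<2$ and
$1/2<s<2-2/\alpha$. Then $\nu$ is $m$-diffuse for every $m$.

Indeed, a jump $\tau$ of $S$ produces a jump of $Z$ that is spread at scale
$\sqrt\tau N^{-s}$ along $F=\operatorname{span}(e_1,\dots,e_N)$. Choose
$\theta$ with $s/(\alpha-1)<\theta<2-s$, and keep the jumps with
$N^{-\theta}\le\sqrt\tau\le2N^{-\theta}$. As $N\to\infty$,
\[
\int\rho\,d\pi\asymp N^{\theta(\alpha-1)-s}\to\infty,\qquad
\varepsilon_F^2\rho_1/\rho_0^2\asymp N^{s+\theta-2}\to0 .
\]
\end{example}

\section{Optimal control problem without state constraint}

In this section $\mu=0$ and \eqref{constraint} is dropped. Set
\begin{gather*}
K(t)=Le^{5L(T-t)/2},\qquad K=Le^{5L^2/2},\qquad C_1=LK^2+1,\qquad
2\Gamma=7L+C_1,\\
a(t)=2Le^{\Gamma(T-t)},\qquad \bar a=2Le^{\Gamma L},\qquad
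m_0(L)=128L^4\bar a .
\end{gather*}
Throughout the section the data have bound $L$, and $\nu$ is $m$-diffuse with
$m=m_0(L)$. Let $\kappa$ be the total mass of $\pi$, let
$\kappa(r)=\pi([r,\infty))$, and let $\beta=(\int\rho\,d\pi)^{-1}\le1/m$. Define
\[
\omega_0(r)=\beta\int(r\wedge\rho)\,\pi(d\rho),\qquad
\mathcal Gv(x)=\int v(x+z)\,\nu_0(dz).
\]
The function $\omega_0$ is concave, its left derivative is $\beta\kappa(r)$, and
\begin{equation}\label{omegabounds}
(r/\rho_1)\wedge1\le\omega_0(r)\le r/\rho_0 .
\end{equation}

The first lemma measures how much the jumps improve this modulus.

\begin{lemma}\label{lem:coupling}
Let $v:H\to H$ have modulus of continuity $\omega_0$. Let $r=|x-y|>0$ and
$r'=|(I-P_F)(x-y)|$. Then
\[
|\mathcal Gv(x)-\mathcal Gv(y)|\le(\kappa-\eta)\,\omega_0(r),\qquad
\eta:=\kappa(r)\Big(\frac14-\frac{\omega_0(r')}{\omega_0(r)}\Big)^+ .
\]
\end{lemma}

\begin{proof}
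Put $I_\rho=|\int(v(x+z)-v(y+z))\gamma_\rho(dz)|$. Always
$I_\rho\le\omega_0(r)$, which settles the case $\eta=0$. So we may assume that
$h=P_F(x-y)\ne0$. Replacing $y$ by $x-h$ changes the integral by at most
$\omega_0(r')$.

The translates of $\gamma'$ by $h/2$ and $-h/2$ are mirror images in $h^\perp$,
and the first has the larger density on $\{(z,h)>0\}$. Couple them identically
on their common part and by reflection on the rest. Use the same sample of
$\gamma''$ for both. The difference of the coupled points is a nonnegative
multiple of $h$. Its mean is $h$, since first moments are finite for
$\pi$-a.e.\ $\rho$. Its length $\Delta$ therefore satisfies
\[
\E\Delta=|h|\le r,\qquad
\PP(\Delta>0)\le\gamma'\{|(z,h)|\le|h|^2/2\}\le r/(2\rho).
\]
Moreover $I_\rho\le\omega_0(r')+\E\omega_0(\Delta)$.

Let $\rho\ge r$. For every $s$ we have $\E(\Delta\wedge s)\le r\wedge s$. For
$s\le\rho$ we have $\E(\Delta\wedge s)\le sr/(2\rho)\le(r\wedge s)/2$. Hence
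\[
\int_{\rho\ge r}\big(\omega_0(r)-\E\omega_0(\Delta)\big)\pi(d\rho)
\ge\frac\beta2\Big(\kappa(r)\int_{s<r}s\,\pi(ds)+\frac{r\kappa(r)^2}2\Big)
\ge\frac{\kappa(r)\omega_0(r)}4 .
\]
Integrating the bounds on $I_\rho$ gives the claim.
\end{proof}

Let $\mathcal K$ be the set of Borel maps $v:[0,T]\times H\to H$ with
\[
|v(t,x)|\le K(t),\qquad |v(t,x)-v(t,y)|\le a(t)\,\omega_0(|x-y|).
\]
These maps are Lipschitz in $x$ with constant $\bar a/\rho_0$.

On an auxiliary space write $Z=\tilde Z+Z^0$, where $Z^0$ is compound Poisson
with L\'evy measure $\nu_0$ and is independent of $(W,\tilde Z)$. For
$v\in\mathcal K$, let $\tilde X$ solve \eqref{state} from $(t,x)$, with
$\tilde Z$ in place of $Z$ and with the feedback $\hat u(s,v(s,\tilde X))$.
Define $\mathcal Tv(t,x)=p(t)$, where
\begin{equation}\label{killed}
\left\{
\begin{aligned}
dp&=-[A^*p+B^*q+b_x(s,\tilde X)^*p+l_x(s,\tilde X)
+\mathcal Gv(s,\tilde X)-\kappa p]\,ds+q\,dW+dM,\\
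p(T)&=\Phi_x(\tilde X(T)).
\end{aligned}\right.
\end{equation}
Let $d\tilde Y=(A+b_x(s,\tilde X))\tilde Y\,ds+B\tilde Y\,dW$ with
$\tilde Y(t)=h$. The product rule gives
\begin{equation}\label{dual}
(\mathcal Tv(t,x),h)=\E\Big[e^{-\kappa(T-t)}(\Phi_x(\tilde X(T)),\tilde Y(T))
+\int_t^Te^{-\kappa(s-t)}\big((l_x+\mathcal Gv)(s,\tilde X),\tilde Y\big)ds\Big].
\end{equation}
So $\mathcal Tv$ is deterministic. It is Borel because $(\tilde X,\tilde Y)$
depends continuously on $(t,x)$.

\begin{lemma}\label{lem:invariant}
$\mathcal T$ maps $\mathcal K$ into itself.
\end{lemma}

\begin{proof}
All differential inequalities below hold up to a local martingale. From
\eqref{backenergy} and $2\kappa K(s)|p|\le\kappa(|p|^2+K(s)^2)$ we get
\[
d|p|^2\ge\big[\kappa(|p|^2-K(s)^2)-4L|p|^2-L^2\big]ds .
\]
Thus $d(|p|^2-K(s)^2)\ge(\kappa-4L)(|p|^2-K(s)^2)ds$. Here the local martingale
is a martingale, and the terminal value is nonpositive. Hence $|p(s)|\le K(s)$.
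The same argument with $\kappa=0$ shows that every solution of \eqref{adjoint}
is bounded by $K$.

Now take solutions $(\tilde X,p)$ and $(\tilde X',p')$ from two initial points.
Put
\[
\Delta=\tilde X-\tilde X',\qquad r=|\Delta|,\qquad y=|p-p'|,\qquad
\omega=a(s)\omega_0(r).
\]
Note that $\omega\ge2L(r\wedge1)$. Let $r'$ and $\eta$ be as in Lemma
\ref{lem:coupling}, with $\eta=0$ when $r=0$. The two values of $l_x$ differ by
at most $\omega$, and those of $\mathcal Gv$ by at most $(\kappa-\eta)\omega$.
Also
\[
2\big|\big(p',(b_x(s,\tilde X)-b_x(s,\tilde X'))(p-p')\big)\big|
\le2K\omega\|p-p'\|\le L^{-1}\|p-p'\|^2+LK^2\omega^2 .
\]
Using \eqref{backenergy} and $2y\omega\le y^2+\omega^2$, we obtain
\begin{equation}\label{ysq}
dy^2\ge\big[(\kappa+\eta-4L)(y^2-\omega^2)+(2\eta-4L-C_1)\omega^2\big]ds .
\end{equation}

The additive noise cancels in $\Delta$. So $r^2$ is continuous, and
\[
dr^2\le\big[-L^{-1}\|\Delta\|^2+3Lr^2+2L^3r\omega\big]ds .
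\]
The function $\Theta(\xi)=\omega_0(\sqrt\xi)^2$ has left derivative
$\Theta'(r^2)=\beta\kappa(r)\omega_0(r)/r$. This is bounded, nonnegative and
nonincreasing, so $\Theta$ is concave. The It\^o--Tanaka formula and the
inequality $r\beta\kappa(r)\le\omega_0(r)$ give
\begin{equation}\label{omegasq}
d\omega^2\le\big[(3L-2\Gamma)\omega^2+I\big]ds,\qquad
I:=a(s)^2\Theta'(r^2)\big(2L^3r\omega-L^{-1}\|\Delta\|^2\big).
\end{equation}

We claim that $I\le2\eta\omega^2$. If $r>\rho_1$ or
$\|\Delta\|^2\ge2L^4r\omega$, then $I\le0$. Otherwise $r\le\rho_1\omega_0(r)$,
and \eqref{diffuse} and \eqref{omegabounds} yield
\[
\omega_0(r')^2\le\frac{\varepsilon_F^2\|\Delta\|^2}{\rho_0^2}
\le\frac{2L^4\bar a\,\varepsilon_F^2\rho_1}{\rho_0^2}\,\omega_0(r)^2
\le\frac{\omega_0(r)^2}{64}.
\]
So $\eta\ge\kappa(r)/8$, whereas
$I\le2L^3\bar a\beta\kappa(r)\omega^2\le\kappa(r)\omega^2/64$. This proves the
claim.

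Subtracting \eqref{omegasq} from \eqref{ysq} gives
$d(y^2-\omega^2)\ge(\kappa+\eta-4L)(y^2-\omega^2)ds$. The process
$y^2-\omega^2$ is bounded and is nonpositive at $T$. Hence it is nonpositive at
$t$.
\end{proof}

\begin{lemma}\label{lem:field}
$\mathcal T$ has a unique fixed point $v\in\mathcal K$. On any stochastic basis,
let $X$ solve \eqref{state} with the feedback $\hat u(s,v(s,X))$, from any time
and any square integrable initial value. Then its adjoint process is
$p(s)=v(s,X(s))$. Replacing $\Phi$ by another $\Phi'$ with bound $L$ changes $v$
by at most $C\sup|\Phi_x-\Phi'_x|$.
\end{lemma}

\begin{proof}
Let $\mathcal T'$ be the map associated with $\Phi'$. The elements of
$\mathcal K$ are uniformly Lipschitz, and the solutions of \eqref{killed} are
bounded by $K$. So the forward and backward energy inequalities and Gronwall's
lemma give, for $v,v'\in\mathcal K$,
\[
\sup_x|\mathcal Tv-\mathcal T'v'|^2(t,x)
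\le C\sup|\Phi_x-\Phi_x'|^2+C\int_t^T\sup_x|v-v'|^2(s,x)\,ds .
\]
A power of $\mathcal T$ is therefore a contraction for the uniform norm. This
proves the first and last assertions.

Define $w(t,x)$ by the right-hand side of \eqref{dual}, with $\kappa=0$, without
the term $\mathcal Gv$, and with $X$ in place of $\tilde X$. By duality and the
Markov property, the adjoint process of $X$ is $w(s,X(s))$. In particular $w$ is
bounded.

Now condition on the first jump of $Z^0$. Its time is exponential and
independent of $(W,\tilde Z)$, and before it $X=\tilde X$. We find that
$(w(t,x),h)$ equals the right-hand side of \eqref{dual} with $\mathcal Gw$ in
place of $\mathcal Gv$. Subtracting and applying Gronwall's lemma gives $w=v$.
\end{proof}

To pass from this field to optimality we compare controls on short intervals.
For $t<s$ and a function $\Psi$ on $H$, write
\[
J^{t,s}_\Psi(u)=\E\Big[\int_t^s\big(l(\tau,X)+l_0(u)\big)d\tau+\Psi(X(s))\Big].
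\]

\begin{lemma}\label{lem:expansion}
Let $\Psi_x$ be $\Lambda$-Lipschitz. Let $(u,X)$ and $(u',X')$ be admissible
pairs on $[t,s]$, and put $\Delta=X'-X$. Suppose that the adjoint process $p$ of
$X$ with $p(s)=\Psi_x(X(s))$ is bounded by $K$, and that $u=\hat u(\cdot,p)$.
Then, with $C=C(L,\Lambda)$,
\[
J^{t,s}_\Psi(u')-J^{t,s}_\Psi(u)\ge\E(p(t),\Delta(t))-C\,\E|\Delta(t)|^2
+\Big(\frac1{2L}-C(s-t)\Big)\E\int_t^s|u'-u|^2d\tau .
\]
\end{lemma}

\begin{proof}
By the product rule, $\E(p(s),\Delta(s))-\E(p(t),\Delta(t))$ equals
\[
\E\int_t^s\big[(p,b(X')-b(X)-b_x(X)\Delta)+(p,D(u'-u))-(l_x(X),\Delta)\big]d\tau .
\]
The Taylor remainders of $b$ and $l$ are at most $L\|\Delta\|^2$, and that of
$\Psi$ is at most $\Lambda|\Delta(s)|^2$. Since $u$ minimizes the Hamiltonian,
\[
l_0(u')-l_0(u)+(p,D(u'-u))\ge|u'-u|^2/(2L).
\]
Finally, insert $2(\Delta,D(u'-u))\le|\Delta|^2/(s-t)+(s-t)L^2|u'-u|^2$ in the
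energy inequality. This gives
\[
\E|\Delta(s)|^2+\E\int_t^s\|\Delta\|^2d\tau
\le C\Big(\E|\Delta(t)|^2+(s-t)\,\E\int_t^s|u'-u|^2d\tau\Big).
\]
Together these estimates prove the lemma.
\end{proof}

\begin{theorem}\label{thm:free}
Let the data have bound $L$ and let $\nu$ be $m_0(L)$-diffuse. On every
stochastic basis, the feedback $\hat u(t,v(t,X(t-)))$ gives the unique minimizer
of $J$ and the unique normal extremal with $\mu=0$.
\end{theorem}

\begin{proof}
The feedback control is an extremal by Lemma \ref{lem:field}. Let
$\mathcal V(t,x)$ be its cost from $(t,x)$. Apply Lemma \ref{lem:expansion} on
$[t,T]$ to the feedback controls from $x$ and $x'$, whose $L^2$ distance is at
most $C|x-x'|$. We get
\[
\mathcal V(t,x')-\mathcal V(t,x)-(v(t,x),x'-x)\ge-C|x-x'|^2 .
\]
Exchanging $x$ and $x'$, and using that $v$ is Lipschitz, shows that
$\mathcal V_x=v$.

Take a partition $(t_i)$ of $[0,T]$ with mesh at most
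$1/(4L\,C(L,\bar a/\rho_0))$. Let $J^i$ be the cost on $[t_i,t_{i+1}]$ with
terminal function $\mathcal V(t_{i+1},\cdot)$. For an admissible pair $(u,X)$,
let $u^i$ be the feedback control started from $(t_i,X(t_i))$. The Markov
property gives $J^i(u^i)=\E\mathcal V(t_i,X(t_i))$. By Lemma
\ref{lem:expansion},
\begin{equation}\label{short}
J^i(u)-J^i(u^i)\ge\frac1{4L}\,\E\int_{t_i}^{t_{i+1}}|u-u^i|^2dt .
\end{equation}
Summing over $i$ gives $J(u)\ge\mathcal V(0,x)$. Equality forces $u=u^i$ on each
interval, and then $u$ is the feedback control.

Now let $u$ be an extremal with adjoint $p$. We argue by backward induction, as
in \cite{De02}. Suppose that $p(t_{i+1})=v(t_{i+1},X(t_{i+1}))$, which is true
at $T$. Then Lemma \ref{lem:expansion} also gives \eqref{short} with $u$ and
$u^i$ exchanged. Hence $u=u^i$ on $[t_i,t_{i+1}]$, and $p(t_i)=v(t_i,X(t_i))$ by
uniqueness for the adjoint equation. So $u$ is the feedback control.
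\end{proof}

\section{Sufficient stochastic maximum principle}

We return to Problem \ref{prob}, on an arbitrary stochastic basis.

\begin{theorem}\label{thm:suff}
Let the data have bound $L$, let $R\ge0$, and let $\nu$ be
$m_0(L+LR)$-diffuse. Then a feasible normal extremal with multiplier
$|\mu|\le R$ is the unique optimal control of Problem \ref{prob}.
\end{theorem}

\begin{proof}
With terminal cost $\Phi+\mu\cdot\phi$ the data have bound $L+LR$. By Theorem
\ref{thm:free}, the extremal is the unique minimizer of
$J(u)+\mu\cdot\E\phi(X^u(T))$ over all admissible controls. On feasible controls
this functional equals $J$.
\end{proof}

The next theorem applies, for instance, to the noise of Example \ref{ex:heat}.

\begin{theorem}\label{thm:exist}
Let Assumption \ref{ass} hold and let $\nu$ be $m$-diffuse for every $m$.
Suppose that $0$ is interior to the convex hull of
$\{\E\phi(X^u(T)):u\text{ admissible}\}$. Then Problem \ref{prob} has exactly
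one optimal control, given by a feedback that is Lipschitz in the state. An
admissible control is optimal if and only if it is a feasible normal extremal.
\end{theorem}

\begin{proof}
For each $\mu$, let $u^\mu$ be the minimizer of $J(u)+\mu\cdot\E\phi(X^u(T))$
given by Theorem \ref{thm:free}. Let $d(\mu)$ be the minimum, and put
$c(\mu)=\E\phi(X^{u^\mu}(T))$. The map $c$ is continuous by the last assertion
of Lemma \ref{lem:field}.

The function $d$ is finite and concave. There are finitely many controls whose
constraint values have $0$ in the interior of their convex hull. Comparing with
them shows that $d(\mu)\to-\infty$ as $|\mu|\to\infty$. So $d$ has a maximizer
$\mu^*$, and for every $\mu$
\[
d(\mu^*)\ge d(\mu)\ge d(\mu^*)+(\mu-\mu^*)\cdot c(\mu).
\]
Take $\mu=\mu^*+\epsilon\,c(\mu^*)$ and let $\epsilon\downarrow0$. This gives
$c(\mu^*)=0$. Thus $u^{\mu^*}$ is a feasible normal extremal, and Theorem
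\ref{thm:suff} gives all the assertions.
\end{proof}

\section{Failure of sufficiency without compactness}

Up to and including Theorem \ref{thm:counter}, the embedding $V\subset H$ is not
compact, and $Z$ is an arbitrary centred square integrable $H$-valued L\'evy
process.

\subsection{The data}

Let $A_0$ be the positive self-adjoint operator on $H$ defined by the inner
product of $V$. For some $L_0\ge3$, its spectral subspace $H_0$ for $[0,L_0]$
has infinite dimension, since otherwise the embedding would be compact. Let
$\Pi$ be the projection onto $H_0$. Take
\[
T=3,\qquad A=-A_0,\qquad b(x)=A_0\Pi x,\qquad B=0,\qquad g=0,\qquad
l_0(u)=|u|^2/2 .
\]
On $H_0$ the terms $A$ and $b$ cancel.

We will choose an orthonormal sequence $e_0,e_1,\dots$ in $H_0$. Let $U=U_{ad}$
be its closed span, write $x_k=(x,e_k)$, and take $\phi(x)=x_0$. For $k\ge1$ put
\[
r_k=2^{-k},\qquad s_k=1-2r_k,\qquad I_k=[s_k,s_{k+1}),\qquad s_k'=s_k+r_k/2 .
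\]
So $I_k$ has length $r_k$ and midpoint $s_k'$. Let $D(t)$ be the projection onto
$e_k$ for $t\in I_k$, zero on $[1,2)$, and the identity on $[2,3]$.

Fix a smooth even function $\psi:\R\to[-1,1]$ with $\psi=-1$ on $[0,5/8]$ and
$\psi=1$ on $[7/8,\infty)$. Put $a_0=0$ and $a_k=c\,r_{k+1}^4$ for $k\ge1$.
Define
\begin{gather*}
l(t,x)=1_{[1,2)}(t)f(x),\qquad
f(x)=\sum_{k\ge1}a_k\sin(x_k)\,\psi(x_{k+1}/r_{k+1}^2),\\
\Phi(x)=-\sum_{k\ge1}h_k(x_k),\qquad
h_k(\xi)=\max_{|\theta|\le r_k}\big(\theta\xi-\theta^2/2\big).
\end{gather*}
We fix $c\in(0,10^{-4}]$ so small that
\begin{equation}\label{csmall}
a_k+a_{k-1}r_k^{-2}\sup|\psi'|\le r_k/8,\qquad
|\partial_j\partial_kf|\le1\qquad(j,k\ge1).
\end{equation}
The Hessian of $f$ is tridiagonal, so the data have bound $L_0$.

Until the last step we ignore $e_0$ and work in $\ell^2$, with coordinates
$k\ge1$. The state started from $(t,x)$ and its adjoint process are
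\[
X(s)=x+\int_t^sDu\,d\tau+Z(s)-Z(t),\qquad p^u(s)=\E[\Sigma(s)\mid\F_s],
\]
where $\Sigma(s)=\Phi_x(X(3))+\int_s^3l_x(\tau,X(\tau))d\tau$. The adjoint
process takes values in the compact convex set
\[
Q=\{p\in\ell^2:|p_k|\le2r_k\text{ for all }k\}.
\]
A control is an extremal if and only if $u=-Dp^u$.

It remains to choose the directions. Put $\sigma_k^2=\E(Z(1),e_k)^2$ for
$k\ge1$, and $\sigma_0=0$. Let
\[
\epsilon_k=\sigma_{k-1}+\sigma_k+\sigma_{k+1},\qquad
w_k=\frac{c\,a_kr_k}{3k+2}.
\]
Let $\lambda_k>0$ be given. The covariance of $Z(1)$ has finite trace. By
passing to a subsequence of any orthonormal sequence in $H_0$, we can therefore
arrange that
\begin{equation}\label{noise}
\sum_{j\ge(k-2)\vee1}\sigma_j^2/w_j^2\le\lambda_k\qquad\text{for all }k\ge1 .
\end{equation}
The numbers $\lambda_k$ will be fixed in Lemma \ref{lem:induction}. Doob's
inequality gives
\begin{equation}\label{doob}
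\PP\Big(\sup_{s\le\delta}|Z_j(s)|>w_j\text{ for some }j\ge k\Big)
\le\delta\lambda_k .
\end{equation}

\subsection{Approximate extremals}

As in Ma and Yong \cite{MY}, we describe the possible adjoint values as the zero
set of an auxiliary value function. Fix $N\ge2$, and let $\chi$ be the indicator
of $[0,3]\setminus[s_N,1]$. The maximum principle will not be imposed on
$[s_N,1]$. Put
\[
\mathcal E_j(y,p)=(|y_j|\wedge1)\,\big|p_j-\partial_jf(y)+r_j\sgn y_j\big| .
\]
This function is convex and Lipschitz in $p\in Q$. It depends on $y$ only
through $y_{j-1},y_j,y_{j+1}$, and is $3$-Lipschitz in each of them. For
$t\le1$ define
\[
\mathcal R(t,x,p)=\inf\Big\{|\E p^u(t)-p|+\E\int_t^3\chi\,|u+Dp^u|\,ds
+\E\sum_{j<N}\big(\mathcal E_j(X(1),p^u(1))-3\epsilon_j\big)^+\Big\}.
\]
The infimum is over all stochastic bases and all $Q$-valued controls started
from $(t,x)$. Let
\[
S(t,x)=\{p\in Q:\mathcal R(t,x,p)=0\}.
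\]

Using one control from two initial points shows that $\mathcal R$ is Lipschitz
in $(x,p)$. So $S(t,\cdot)$ has compact values and a closed graph. We shall use
the fact that a map with Borel graph and nonempty compact values has a Borel
selection.

\begin{lemma}\label{lem:S}
\begin{enumerate}
\item[(i)] Let $\tau$ be a stopping time with finitely many values in $[t,1]$.
Let $u$ be a $Q$-valued control from $(t,x)$, and let $\zeta$ be $Q$-valued and
$\F_\tau$-measurable. With $P(s)=\E[\zeta\mid\F_s]$,
\[
\mathcal R(t,x,\E\zeta)\le\E\int_t^\tau\chi\,|u+DP|\,ds
+2\,\E\mathcal R(\tau,X(\tau),\zeta).
\]
In particular $S(t,x)$ is convex.
\item[(ii)] If $j<N$, $t\ge s_{j+2}$ and $p\in S(t,x)$, then
$\mathcal E_j(x,p)\le6\epsilon_j$.
\item[(iii)] $S(1,x)$ is nonempty for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Divide $\ell^2\times Q$ into countably many Borel cells of small diameter.
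For each value of $\tau$ and each cell, choose a basis and a control that are
nearly optimal for $\mathcal R$ at a point of the cell. Take these bases
independent of each other and of the given one. From time $\tau$ on, use the
noise increments, the filtration and the control that belong to the cell of
$(X(\tau),\zeta)$. The result is again a stochastic basis.

Let $\zeta'$ be the mean initial adjoint value of the chosen continuation. Since
$l=0$ before time $1$, the new adjoint process is $\E[\zeta'\mid\F_s]$ for
$s<\tau$. So $\E|\zeta'-\zeta|$ bounds the first term of $\mathcal R$, and it
also bounds the change in the integral over $[t,\tau]$. The remaining terms are
those of the continuations. Let the diameters and the optimality errors tend to
zero. Convexity is the case $\tau=t$.

(ii) Coordinates $j-1,j,j+1$ are uncontrolled on $[s_{j+2},1]$. By convexity and
the Lipschitz property,
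\[
\mathcal E_j(x,\E p^u(t))\le\E\,\mathcal E_j(X(1),p^u(1))+3\epsilon_j .
\]
Apply this along a minimizing sequence.

(iii) Use the natural filtration started at time $1$, and minimize the cost over
$Q$-valued controls. Its gradient in $L^2$ is $u+Dp^u$. Ekeland's principle
\cite{Ek} gives a $\delta$-minimizer $u$ such that
\[
\E\int_1^3(u+Dp^u,u'-u)\,ds\ge-\sqrt\delta\,\|u'-u\|_{L^2}
\]
for all $Q$-valued $u'$. The choice $u'=-Dp^u$ gives
$\|u+Dp^u\|_{L^2}\le\sqrt\delta$.

The control does not affect the term with $l$, and the rest of the cost is a sum
over coordinates. Put $\theta=h_j'(X_j(3))$, so that
$h_j(X_j(3))=\theta X_j(3)-\theta^2/2$. Completing the square shows that
coordinate $j$ costs at least $-x_j\E\theta-\sqrt2\,r_j\sigma_j$. The constant
control $r_j\sgn x_j$ on $[2,3]$ costs at most $-r_j|x_j|$. Hence
\[
|x_j|\,\big|\E\theta-r_j\sgn x_j\big|\le\sigma_j+\delta .
\]
Also $|p_j^u(1)-\partial_jf(x)+\E\theta|\le\epsilon_j$ by \eqref{csmall}. So
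$\mathcal E_j(x,p^u(1))\le2\epsilon_j+\delta$. Every limit point of $p^u(1)$ as
$\delta\to0$ lies in $S(1,x)$.
\end{proof}

On $I_k$ only one coordinate is controlled. Every terminal condition for $p_k$
is therefore a derivative, and can be met by minimization.

\begin{lemma}\label{lem:stage}
Let $k<N$, $t\in I_k$ and $x\in\ell^2$. Let $\gamma$ be a Borel selection of
$S(s_{k+1},\cdot)$, and put
\[
G(y)=\int_0^{y_k}\gamma_k\big(y+(\xi-y_k)e_k\big)d\xi .
\]
Let $\xi_\delta$ be an independent variable, uniform on $[-\delta,\delta]$ and
revealed at time $s_{k+1}$. For real controls with $|u|\le2r_k$ set
\[
\eta=\int_t^{s_{k+1}}u\,ds,\qquad
Y=x+Z(s_{k+1})-Z(t)+(\eta+\xi_\delta)e_k .
\]
Then $\E[\frac12\int_t^{s_{k+1}}u^2ds+G(Y)]$ has $\delta$-minimizers for which
every limit point of $\E\gamma(Y)$, as $\delta\to0$, lies in $S(t,x)$.
\end{lemma}

\begin{proof}
Averaging over $\xi_\delta$ makes the cost continuously differentiable. Its
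gradient is $u+P_k$, where $P(s)=\E[\gamma(Y)\mid\F_s]$. As before, Ekeland's
principle gives a $\delta$-minimizer with $\|u+P_k\|_{L^2}\le\sqrt\delta$. Since
$|Y-X(s_{k+1})|\le\delta$, Lemma \ref{lem:S}(i) gives
$\mathcal R(t,x,\E\gamma(Y))\le\sqrt\delta+C\delta$.
\end{proof}

Parts (i) and (iii) of Lemma \ref{lem:S} show that $S(s_N,x)$ is nonempty. By
Lemma \ref{lem:stage}, so is $S(t,x)$ for every $t\le s_N$.

\subsection{Induction over the coordinates}

For $i=0,1,2$ and $\varsigma=\pm1$ define
\begin{gather*}
B_k^i=\{x:|x_j|\le(3k+i)w_j\text{ for all }j\ge k\},\\
\Psi_k^\varsigma(y)=-r_k|y_k|+\varsigma a_k\sin y_k
+a_{k-1}\sin(y_{k-1})\,\psi(y_k/r_k^2).
\end{gather*}
The sets $B_k^i$ do not restrict the coordinates below $k$. Only the middle term
of $\Psi_k^\varsigma$ fails to be even in $y_k$. This is why the lower
coordinates cannot bias the choice made by coordinate $k$. We have
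\begin{equation}\label{identity}
\partial_kf(y)-r_k\sgn y_k-\partial_k\Psi_k^\varsigma(y)
=a_k\cos(y_k)\big(\psi(y_{k+1}/r_{k+1}^2)-\varsigma\big).
\end{equation}

\begin{lemma}\label{lem:induction}
The $\lambda_k$ can be chosen, independently of $N$ and $Z$, so that the
following statements hold for $1\le k<N$ and $\varsigma=\pm1$.
\begin{enumerate}
\item[$(\mathrm A_k)$] If $y\in B_{k+1}^0$ and $|y_k|\ge w_k$, then some
$p\in S(s_{k+1},y)$ satisfies $|p_k-\partial_k\Psi_k^\varsigma(y)|\le ca_k$.
\item[$(\mathrm B_k)$] If $t\in[s_k,s_k']$ and $x\in B_k^2$, then some
$p\in S(t,x)$ satisfies $\varsigma p_k\ge r_k/2$. If moreover $k\ge2$,
$|x_{k-1}|\ge w_{k-1}/2$ and $t\in\{s_k,s_k'\}$, then $p$ can be chosen with
\begin{equation}\label{output}
|p_{k-1}-\partial_{k-1}\Psi_{k-1}^{\varsigma'}(x)|\le ca_{k-1}/2 ,
\end{equation}
where $\varsigma'=1$ for $t=s_k$ and $\varsigma'=-1$ for $t=s_k'$.
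\end{enumerate}
\end{lemma}

\begin{proof}
In arguments at level $k$, $o(1)$ denotes a quantity that tends to zero with
$\lambda_k$ and $\delta$. It may depend on $k$, but it is uniform in $N$, $Z$,
$t$, $x$ and the selections. Each $\lambda_k$ will be subject to finitely many
smallness conditions.

We use the following estimate twice. Let $2\le k\le N$ and
$|x_{k-1}|\ge w_{k-1}/2$. Let $\gamma$ be a Borel selection of $S(t',\cdot)$,
where $t'\ge s_{k+1}$. Let $Y$ differ from $x$, in the coordinates below $k$,
only by an increment of $Z$ over a time at most $1$. Then Lemma \ref{lem:S}(ii),
\eqref{noise} and \eqref{identity} give
\begin{equation}\label{read}
|\E\gamma_{k-1}(Y)-\partial_{k-1}\Psi_{k-1}^{\varsigma'}(x)|
\le2a_{k-1}\PP\big(\psi(Y_k/r_k^2)\ne\varsigma'\big)+o(1).
\end{equation}

\emph{Step 1: $(\mathrm A_{N-1})$ holds.} Start from $y\in B_N^0$ at time $s_N$.
On $[s_N,1]$ use $u=r_Ne_N1_{I_N}$ if $\varsigma=1$, and $u=0$ if
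$\varsigma=-1$. Then $\psi(X_N(1)/r_N^2)=\varsigma$ with probability $1-o(1)$.
Let $\gamma$ be a selection of $S(1,\cdot)$. Since $\chi=0$ on $[s_N,1]$, Lemma
\ref{lem:S}(i) gives $\E\gamma(X(1))\in S(s_N,y)$. Now apply \eqref{read}.

\emph{Step 2: $(\mathrm A_k)$ implies $(\mathrm B_k)$.} Write $r=r_k$,
$a=a_k=cr^4/16$ and $\vartheta=s_{k+1}-t\in[r/2,r]$. Choose a selection $\gamma$
of $S(s_{k+1},\cdot)$ that satisfies the inequality in $(\mathrm A_k)$ wherever
that statement applies. Let $u$, $\eta$ and $Y$ be given by Lemma
\ref{lem:stage}. For $|\xi|\le2r\vartheta$ put
\[
\Xi(\xi)=\frac{\xi^2}{2\vartheta}-r|\xi|+\varsigma a\sin\xi
+a_{k-1}\sin(x_{k-1})\big(\psi(\xi/r^2)+1\big).
\]

We compare the cost of an arbitrary control in Lemma \ref{lem:stage} with $\Xi$.
The function $G$ is $2r$-Lipschitz in $y_k$, and $|x_k|\le car$. Replacing $Y_k$
by $\eta$ therefore changes $\E G(Y)$ by at most $2car^2+o(1)$. By \eqref{doob},
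$Y\in B_{k+1}^0$ with probability $1-o(1)$. For $y\in B_{k+1}^0$ with
$|y_k|\le2r^2$, integration of $(\mathrm A_k)$ gives
\[
|G(y)-\Psi_k^\varsigma(y)+\Psi_k^\varsigma(y-y_ke_k)|
\le2car^2+4rw_k\le\tfrac{14}5car^2 .
\]
So $\E[\eta^2/(2\vartheta)+G(Y)]$ differs from $\E\Xi(\eta)$ by at most
$5car^2$. We have $\int u^2\ge\eta^2/\vartheta$, with equality for constant
controls. Hence the $\delta$-minimizer satisfies
\begin{equation}\label{nearmin}
\E[\Xi(\eta)-\min\Xi]\le11car^2 .
\end{equation}

Up to an error of at most $3cr^4$, $\Xi(\xi)$ equals
$(|\xi|-r\vartheta)^2/(2\vartheta)-r^2\vartheta/2$. If
$\big||\xi|-r\vartheta\big|>r^2/16$, it follows that
\[
\Xi(\xi)-\min\Xi\ge r^3/512-6cr^4\ge r^3/1024\ge ar^2/2 .
\]
If instead $\big||\xi|-r\vartheta\big|\le r^2/16$ and $\varsigma\xi>0$, then
\[
\Xi(\xi)-\min\Xi\ge\Xi(\xi)-\Xi(-\xi)=2a\sin|\xi|\ge ar^2/2 .
\]
Markov's inequality and \eqref{nearmin} now yield
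\[
\PP\big(\big||\eta|-r\vartheta\big|>r^2/16\big)\le88c^2,\qquad
\PP\big(|\eta+\varsigma r\vartheta|>r^2/16\big)\le22c .
\]

By the second bound, $-\varsigma Y_k\ge w_k$ and $Y\in B_{k+1}^0$ outside an
event of probability at most $22c+o(1)$. In that case
$\varsigma\gamma_k(Y)\ge3r/4$, by $(\mathrm A_k)$ and \eqref{csmall}. Since
always $|\gamma_k|\le2r$, we get $\varsigma\E\gamma_k(Y)\ge r/2$.

By the first bound, $|Y_k|/r^2$ is within $1/8$ of $\vartheta/r$ outside an
event of probability at most $88c^2+o(1)$. The ratio $\vartheta/r$ is $1$ for
$t=s_k$ and $1/2$ for $t=s_k'$. So the right-hand side of \eqref{read} is at
most $176c^2a_{k-1}+o(1)\le ca_{k-1}/2$. Letting $\delta\to0$ proves
$(\mathrm B_k)$.

\emph{Step 3: $(\mathrm B_k)$ implies $(\mathrm A_{k-1})$ for $k\ge2$.} Let
$x\in B_k^0$ with $|x_{k-1}|\ge w_{k-1}$. The case $\varsigma=1$ is
\eqref{output} at $t=s_k$. For $\varsigma=-1$ we make coordinate $k$ wait until
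$s_k'$.

By $(\mathrm B_k)$ and convexity, the component $p_k$ takes every value in
$[-r/2,r/2]$ on $S(t,y)$, for $t\in[s_k,s_k']$ and $y\in B_k^2$. At $t=s_k'$
this is compatible with \eqref{output} whenever $|y_{k-1}|\ge w_{k-1}/2$. Fix
Borel selections with these properties. Fix also a Borel selection
$\gamma(t,\cdot)$ of $S(t,\cdot)$ for each $t$.

Take $u=0$ and a uniform grid $(t_i)$ of mesh $\delta$ on $[s_k,s_k']$. We
construct a stopping time $\tau$ and a variable $\zeta\in S(\tau,X(\tau))$.
Suppose that we have not stopped at $t_i$ and that $X(t_i)\in B_k^1$. Put
$y=X(t_{i+1})$ and
\[
\alpha_i=\E\big[\gamma_k(t_{i+1},y)1_{\{y\notin B_k^2\}}\mid\F_{t_i}\big],\qquad
\alpha_i'=\PP(y\in B_k^2\mid\F_{t_i}).
\]
By \eqref{doob}, $|\alpha_i|\le2r\delta\lambda_k$ and $\alpha_i'\ge1/2$. At
$t_{i+1}$ toss an independent coin that shows heads with probability
$8\delta\lambda_k$. Then proceed as follows.
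\begin{itemize}
\item If $y\notin B_k^2$, stop with $\zeta=\gamma(t_{i+1},y)$.
\item If $y\in B_k^2$ and the coin shows heads, stop with
$\zeta_k=-\alpha_i/(8\delta\lambda_k\alpha_i')\in[-r/2,r/2]$.
\item If $y\in B_k^2$ and the coin shows tails, stop with $\zeta_k=0$ when
$y\notin B_k^1$ or $t_{i+1}=s_k'$. Otherwise continue.
\end{itemize}
The second rule compensates the first, so that
$\E[\zeta_k1_{\{\tau=t_{i+1}\}}\mid\F_{t_i}]=0$ for every $i$. For
$s\in[t_i,t_{i+1})$, on $\{\tau>t_i\}$, it follows that
\[
P_k(s):=\E[\zeta_k\mid\F_s]=\E[\zeta_k1_{\{\tau=t_{i+1}\}}\mid\F_s].
\]
Summing over $i$ gives $\E\int_{s_k}^\tau|P_k|\,ds\le2r\delta$. By Lemma
\ref{lem:S}(i), every limit point of $\E\zeta$ as $\delta\to0$ lies in
$S(s_k,x)$.

With probability $1-o(1)$, the state stays in $B_k^1$, all coins show tails, and
$|X_{k-1}(s_k')-x_{k-1}|\le w_{k-1}/2$. On this event $\tau=s_k'$, and $\zeta$
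satisfies \eqref{output} at $X(s_k')$ with $\varsigma'=-1$. Hence
\[
|\E\zeta_{k-1}-\partial_{k-1}\Psi_{k-1}^{-1}(x)|\le ca_{k-1}/2+o(1)\le ca_{k-1}.
\]
This proves $(\mathrm A_{k-1})$ and completes the induction.
\end{proof}

\subsection{The non-optimal extremal}

\begin{theorem}\label{thm:counter}
Suppose that $V\subset H$ is not compact. There is an $L_0$ with the following
property. For every centred square integrable $H$-valued L\'evy process $Z$,
there are data with bound $L_0$, an initial state and a stochastic basis for
which Problem \ref{prob} has a feasible normal extremal that is not optimal.
Here $n=1$, $\mu=0$, and $\E\phi(X^u(T))$ takes every real value.
\end{theorem}

\begin{proof}
Choose the $\lambda_k$ by Lemma \ref{lem:induction}, and then the $e_k$ by
\eqref{noise}. Let $x^\pm=\pm w_1e_1\in B_1^2$. By $(\mathrm B_1)$, for each
sign and each $N$ there is a $Q$-valued control $u^N$ from $(0,x^\pm)$ such that
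\[
\E\int_0^3|u^N+Dp^{u^N}|\,ds\to0,\qquad
\liminf_{N\to\infty}\big(\pm\E p_1^{u^N}(0)\big)\ge\frac{r_1}2=\frac14 .
\]
Here we used that the length of $[s_N,1]$ tends to zero.

The $Q$-valued elements of $L^2(0,3;\ell^2)$ form a compact metrizable space in
the weak topology. So a subsequence of $(W,Z,u^N)$ converges in law to some
$(W,Z,u)$. Give the limit the augmented filtration of $(W,Z,\int_0^\cdot u)$.
Independence of the future noise increments passes to the limit, so this is a
stochastic basis.

Since $Q$ is compact, weak convergence of controls implies uniform convergence
of $\int_0^\cdot Du$ and of $\int_0^\cdot u$. Thus $\Sigma$ is a bounded
continuous function of $(Z,u)$. Let $s<s'$, and let $\varphi$ be a bounded
continuous function of finitely many values of $(W,Z,\int_0^\cdot u)$ at times
up to $s$. Then
\[
\E\Big[\varphi\int_s^{s'}(u+D\Sigma)\,d\tau\Big]
=\lim_N\E\Big[\varphi\int_s^{s'}(u^N+Dp^{u^N})\,d\tau\Big]=0 .
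\]
Hence $u=-Dp^u$. We obtain extremals $u^\pm$ from $x^\pm$, with adjoint
processes $p^\pm$ such that $\pm\E p_1^\pm(0)\ge1/4$.

The unconstrained infimum $\mathcal V(x)$ of the cost is the same on every
stochastic basis. Indeed, controls that are constant between the points of a
finite grid are dense. On each grid, backward dynamic programming computes the
infimum from the law of $Z$ alone.

Suppose that both $u^\pm$ attain this infimum. Using $u^\pm$ from $x^\mp$,
Taylor's formula gives
\[
\mathcal V(x^\mp)\le\mathcal V(x^\pm)+(\E p^\pm(0),x^\mp-x^\pm)+2|x^+-x^-|^2
\le\mathcal V(x^\pm)-\frac{w_1}2+8w_1^2 .
\]
Adding the two inequalities gives $w_1\ge1/16$, which is false. So on its own
basis one of the two extremals is beaten by another control.

Give both of these controls the $e_0$-component zero. Both are then feasible,
because $Z$ is centred. The extremal remains a normal extremal with $\mu=0$,
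because the costs do not involve $x_0$. Finally, constant controls in the
direction $e_0$ on $[2,3]$ produce every value of $\E\phi(X(T))$.
\end{proof}

We can now combine the two halves of the paper.

\begin{theorem}\label{thm:main}
For a Gelfand triple $V\subset H\subset V^*$ with $H\ne\{0\}$, the following are
equivalent.
\begin{enumerate}
\item[(a)] The embedding $V\subset H$ is compact.
\item[(b)] For every $L$ there is a centred square integrable $H$-valued L\'evy
process $Z$ with the following property. For all data with bound $L$, all
initial states and all stochastic bases, every feasible normal extremal of
Problem \ref{prob} with $|\mu|\le L$ is optimal.
\item[(c)] Statement (b) holds with a compensated compound Poisson process $Z$
that takes values in a finite-dimensional subspace.
\end{enumerate}
\end{theorem}

\begin{proof}
Example \ref{ex:compact} and Theorem \ref{thm:suff} show that (a) implies (c).
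Clearly (c) implies (b). By Theorem \ref{thm:counter}, (b) implies (a).
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let Assumption \ref{ass} hold. Take an admissible control, or a Borel feedback
that is uniformly Lipschitz in the state and bounded. Then \eqref{state} has a
unique solution from any square integrable initial value, with
\[
\E\sup_t|X(t)|^2+\E\int\|X\|^2dt<\infty ;
\]
see \cite{Gy}. It\^o's formula holds for the square of the $H$-norm \cite{GK},
and polarization gives the product rule. The forward energy inequalities used
above follow from it and from coercivity. They imply continuous dependence on
the initial time and state. With deterministic coefficients and feedback,
uniqueness gives the Markov property, also for the pair formed by $X$ and its
linearized equation.

Now let $\xi\in L^2(\F_T;H)$, and let $f$ be a square integrable adapted
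$V^*$-valued process. The BSEE
\[
dp=-[A^*p+B^*q+f]\,dt+q\,dW+dM,\qquad p(T)=\xi,
\]
has a unique solution with $p$ in the same space as $X$, with $q$ square
integrable in $H$, and with $M$ a square integrable $H$-valued martingale, null
at zero and orthogonal to $W$. It\^o's formula and the identity
$|q|^2-2(q,Bp)=|q-Bp|^2-|Bp|^2$ give, up to a martingale,
\begin{equation}\label{backenergy}
d|p|^2\ge\big[L^{-1}\|p\|^2-L|p|^2-2\la f,p\ra+|q-Bp|^2\big]dt+d[M] .
\end{equation}
For Brownian--Poisson filtrations with finite jump intensity, see the Appendix
of \cite{MST}. On a general basis one solves the Galerkin equations by Picard
iteration and the Kunita--Watanabe decomposition. Inequality \eqref{backenergy}
bounds these solutions, and a weak limit solves the linear equation. The same
inequality gives uniqueness. The bounded terms $b_x^*p$ and $\kappa p$ are
handled by including them in $A^*p$.

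\end{document}
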